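\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bchi}{\bm{\chi}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the null limit of linearity tests in semi-functional partially linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feng, Li and Song on the Gaussian null limit of a randomly projected residual marked empirical process. The proof works with the hat matrix of the principal component fit. It requires no expansion of the slope estimator, no perturbation theory for eigenfunctions and no uniform rates for kernel regression. It also removes one hypothesis of the original theorem and replaces another, a root-$n$ rate for the slope estimator, by a weaker bias condition. The replacement matters: we show that the root-$n$ rate is impossible when the error variance is positive, whereas the bias condition holds for all sufficiently smooth slopes.

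\medskip
\noindent\textbf{Keywords:} Functional data; hat matrix; marked empirical process; partially linear model; random projections.
\end{abstract}

\section{Introduction}

In functional data analysis, a scalar response often has to be explained by a curve together with a few real covariates. A standard model for such data, studied by Aneiros-P\'erez and Vieu (2006), is the semi-functional partially linear regression model
\begin{equation}\label{model}
Y=Z^\top\beta+m(X)+\varepsilon,\qquad \E(\varepsilon\mid X,Z)=0.
\end{equation}
Here $Z\in\mR^p$, the curve $X$ lies in a separable Hilbert space $\cH$, and $\beta$ and $m$ are unknown. The hypothesis of interest is
\[
H_0:\quad m(X)=\langle X,\rho\rangle\ \text{ a.s. for some }\rho\in\cH .
\]

Stute (1997) developed regression checks based on the residual marked empirical process. Cuesta-Albertos et al.\ (2019) carried them over to the functional linear model by projecting $X$ on a random direction. Feng, Li and Song (2022), henceforth FLS, extended that test to \eqref{model}. Their main result, Theorem 3.1, gives the Gaussian limit of the process under the null.

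The proof in FLS, the only one we know, splits the process into five terms and then decomposes the error of the slope estimator $\hat\rho$. The pieces are controlled by Lemmas A.3--A.7 of Cuesta-Albertos et al.\ (2019), which build on the perturbation analysis of Cardot et al.\ (2007). The expansion of the estimator of $\beta$ is imported from Aneiros-P\'erez and Vieu (2006). Tightness is derived from the assumption $\E\|\hat\rho-\rho\|^4=O(n^{-2})$.

In this paper, we prove the theorem without these ingredients. The residual vector is the image of the adjusted responses under an orthogonal projection of $\mR^n$, and we move this projection onto the indicator weights. A single comparison of the sample and population covariance operators then controls the bias, the projected weights and the leverages. The leverages give tightness. The estimator of $\beta$ is handled by conditional second moments. Only textbook results are quoted.

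Several of these ideas are borrowed. Partial sums of least squares residuals were studied by MacNeill (1978) and Bischoff (1998), and the use of leverages in limit theory goes back to Huber (1973). Moving the projection onto the weights is a familiar step; Peterlin (2026) uses it for mixed models with designs of growing rank. The operator comparison comes from learning theory, see Caponnetto and De Vito (2007). Hucker and Wahl (2022, Lemma 4 and Section 4.3) apply it, with the same elementary bias bound, to principal component regression. Our decomposition of the estimator of $\beta$ is the usual one, see Speckman (1988). Our contribution is to combine these tools into a complete proof, including a tightness argument that needs no rate for $\hat\rho$.

Section 2 recalls the test. Section 3 states the assumptions and results and compares them with FLS. Section 4 concludes. The proofs are in the Appendix.

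\section{Methodology}

Let $(Y_i,Z_i,X_i)$, $i\le n$, be i.i.d.\ copies of $(Y,Z,X)$, and write $X^h=\langle X,h\rangle$. A bold letter denotes the array of the $n$ sample values of a variable. Thus $\bY$, $\beps$ and $\mathbf m=(m(X_i))_i$ lie in $\mR^n$, and $\bZ$ is $n\times p$. For vectors and matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The letter $C$ denotes constants that do not depend on $n$.

\subsection{Hypothesis projection}

Fix $\rho\in\cH$ and put $U=Y-Z^\top\beta-X^\rho$. The test draws a direction $h$ from a non-degenerate Gaussian measure $\mu$ on $\cH$ and, conditionally on $h$, examines
\[
H_0^h:\quad \E(U\mid X^h)=0\ \text{ a.s.}
\]

\begin{lemma}\label{proj}
Let $X$ be bounded and $\E|U|<\infty$. For $\mu$-almost every $h$, the hypothesis $H_0^h$ implies $m(X)=X^\rho$ a.s.
\end{lemma}

This is the bounded case of Theorem 2.4 of Cuesta-Albertos et al.\ (2019). For completeness, the Appendix proves it by the polynomial argument of Cuesta-Albertos et al.\ (2007).

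Let $\chi_x=1\{X^h\le x\}$. Let $F$ and $F_n$ be the distribution function of $X^h$ and its empirical version. With the estimators defined below, the test process is
\[
T_{n,h}(x)=n^{-1/2}\sum_{i=1}^n1\{X_i^h\le x\}\bigl(Y_i-Z_i^\top\tilde\beta-X_i^{\hat\rho}\bigr),\qquad x\in\mR .
\]

\subsection{Two-step estimation procedure}

Take a semi-metric $d$, a kernel $K$ and a bandwidth $b=b_n$. Put $K_{ij}=K(d(X_i,X_j)/b)$, $W_{ij}=K_{ij}/\sum_lK_{il}$ and $A=I-W$. The first step is
\[
\tilde\beta=(\tilde\bZ^\top\tilde\bZ)^{-1}\tilde\bZ^\top A\bY,\qquad \tilde\bZ=A\bZ .
\]

As in FLS, $\Gamma=\E(X\otimes X)$ has eigenvalues $\lambda_1>\lambda_2>\dots>0$ and an orthonormal basis of eigenfunctions $e_j$. Hence $X=\sum_j\lambda_j^{1/2}\xi_je_j$, with scores $\xi_j$ orthonormal in $L^2$. Let $\delta_j=\min_{l\ne j}|\lambda_l-\lambda_j|$. For a threshold $c=c_n\in(0,\lambda_1)$, set
\[
k=k_n=\max\{j:\lambda_j+\delta_j/2\ge c\}.
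\]
Define $S:\cH\to\mR^n$ by $Sw=(X_i^w)_i$, so that $S^*v=\sum_iv_iX_i$. Let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $\Gamma_n=n^{-1}S^*S$ in decreasing order, and let $V_n=\operatorname{span}(\hat e_1,\dots,\hat e_k)$. The second step is
\[
\hat\rho=n^{-1}\Gamma_n^\dagger S^*(\bY-\bZ\tilde\beta),\qquad
\Gamma_n^\dagger=\sum_{j\le k}\hat\lambda_j^{-1}\hat e_j\otimes\hat e_j .
\]
We will see that the inverses in both steps exist with probability tending to one. When they do not, the estimators may be defined arbitrarily.

The vectors $(n\hat\lambda_j)^{-1/2}S\hat e_j$, $j\le k$, are orthonormal. Therefore the hat matrix $P=n^{-1}S\Gamma_n^\dagger S^*$ is the orthogonal projection of $\mR^n$ onto $SV_n$. With $Q=I-P$, we have the exact identity
\begin{equation}\label{identity}
T_{n,h}(x)=n^{-1/2}(Q\bchi_x)^\top(\bY-\bZ\tilde\beta).
\end{equation}

\section{Asymptotic properties}

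\subsection{Technical assumptions}

Our assumptions have lower-case labels. Capital labels, and conditions (i) and (ii), refer to FLS.

\medskip
\noindent\emph{Regularity assumptions}
\begin{itemize}
\item[(a1)] $X$ takes values in a bounded set $\mathcal C\subset\cH$, and $\E\|Z\|^2<\infty$.
\item[(a2)] $\E(\varepsilon\mid X,Z)=0$, $\E(\varepsilon^2\mid X,Z)=\sigma^2$ and $\E|\varepsilon|^3<\infty$.
\end{itemize}
\emph{Assumptions for the first step}
\begin{itemize}
\item[(b1)] Let $g(X)=\E(Z\mid X)$ and $\eta=Z-g(X)$. The matrix $B=\E(\eta\eta^\top)$ is positive definite. On $\mathcal C$, the functions $m$ and $g$ are H\"older of order $\alpha>0$ with respect to $d$.
\item[(b2)] For some positive function $\phi$, all $w\in\mathcal C$ and all $t>0$,
\[
C^{-1}\phi(t)\le\mP\{d(w,X)<t\}\le C\phi(t),\qquad \int_0^1\phi(ts)\,ds\ge C^{-1}\phi(t).
\]
\item[(b3)] $C^{-1}(1-u)_+\le K(u)\le C\,1\{u<1\}$ for $u\ge0$. Also $nb^{4\alpha}\to0$ and $n^{1/2}\phi(b)\to\infty$.
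\end{itemize}
\emph{Assumptions for the second step}
\begin{itemize}
\item[(c1)] $\sum_j\lambda_j^{1/3}<\infty$ and $\sup_j\E\xi_j^4<\infty$.
\item[(c2)] $C^{-1}n^{-1/2}\le c_n\le Cn^{-1/2}$.
\item[(c3)] $\dist(\rho,V_n)=\op(n^{-1/4})$.
\end{itemize}

All of these follow from the hypotheses of FLS. Assumptions (a1)--(b2) are contained in (A2), (B1)--(B3) and (C3). In (B4), $K$ is Lipschitz, is supported on $[0,1]$ and has $-K'>\theta>0$ there, which gives our kernel bounds. The same assumption requires $nb^{4\alpha}\to0$ and $\phi(b)\ge n^{\kappa-1/2}/\log^2n$ for some $\kappa>0$, so (b3) holds. Assumption (c1) follows from (C6), which is $\lambda_j=O(j^{-4}\log j)$, and from the fifth moment bound (C8). Assumption (c2) is (C9). Finally, $\hat\rho\in V_n$, so condition (ii), namely $\E\|\hat\rho-\rho\|^4=O(n^{-2})$, gives $\dist(\rho,V_n)=\Op(n^{-1/2})$ and hence (c3).

We do not use (C1), (C4), (C5), (C7), condition (i) or the covering condition in (B1). Boundedness of $\mathcal C$ is used only in Lemma \ref{proj}.

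\subsection{Asymptotic null distribution}

Define
\[
a_j(x)=\E(\chi_x\xi_j),\qquad \ell_x=\sum_{j\ge1}a_j(x)\xi_j,\qquad q_x=\chi_x-\ell_x,\qquad \gamma_x=\E(q_xZ).
\]
Bessel's inequality gives $\sum_ja_j(x)^2\le1$. So the series converges in $L^2$, and $\ell_x$ is the projection of $\chi_x$ on the closed span of the scores. Condition (i) of FLS says that $\sum_ja_j(x)^2<\infty$, and therefore always holds.

\begin{theorem}\label{main}
Assume (a1)--(a2), (b1)--(b3) and (c1)--(c3). If $m(X)=X^\rho$ a.s., then for every $h\in\cH$ the process $T_{n,h}$ converges weakly in $\ell^\infty(\mR)$, and in $D(\mR)$, to a centered Gaussian process $\cG$ with covariance
\begin{equation}\label{cov}
\sigma^2\Bigl\{F(s\wedge t)-\sum_{j\ge1}a_j(s)a_j(t)+\gamma_s^\top B^{-1}\gamma_t\Bigr\}.
\end{equation}
For $\mu$-almost every $h$, the same conclusion holds under $H_0^h$.
\end{theorem}

\begin{remark}
FLS write the covariance as
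\[
C_1(s,t)-C_2(s,t)-C_2(t,s)-C_3(s,t)-C_3(t,s)+C_4(s,t)+C_5(s,t)+C_5(t,s)+C_6(s,t).
\]
Their $\langle\mathbf E_{t,h},\Gamma^{-1}X\rangle$, expanded in the basis $(e_j)$, is $\ell_t$, and their $\mathbf E^{Z}_{t,h}+\mathbf E^{X,Z}_{t,h}$ is $\gamma_t^\top$. After division by $\sigma^2$, the terms $C_1,\dots,C_6$ are therefore
\[
\E\chi_s\chi_t,\quad \E\chi_s\ell_t,\quad \gamma_t^\top B^{-1}\E\chi_s\eta,\quad
\E\ell_s\ell_t,\quad \gamma_t^\top B^{-1}\E\ell_s\eta,\quad \gamma_s^\top B^{-1}\gamma_t .
\]
The second and fourth equal $\sum_ja_j(s)a_j(t)$. The third and fifth vanish because $\E(\eta\mid X)=0$. Thus their covariance is \eqref{cov}.
\end{remark}

The next result is not needed for Theorem \ref{main}. It explains why we assume (c3) and not condition (ii).

\begin{proposition}\label{rate}
Assume (a1)--(a2), (b1)--(b3) and (c1)--(c2), and let $\rho\in\cH$ be arbitrary.
\begin{itemize}
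\item[(a)] If $\sum_j\langle\rho,e_j\rangle^2/\lambda_j<\infty$, then (c3) holds.
\item[(b)] If $\sigma>0$, then $n\E\|\hat\rho-\rho\|^2\to\infty$. In particular, condition (ii) fails.
\end{itemize}
\end{proposition}

\begin{remark}
FLS and Cuesta-Albertos et al.\ (2019) offer finite combinations of the $e_j$ as slopes that satisfy (ii). By part (b) they do not when $\sigma>0$, but by part (a) Theorem \ref{main} covers them. Part (b) is related to Theorem 1 of Cardot et al.\ (2007), which excludes a non-degenerate limit law for $\hat\rho-\rho$ in $\cH$.

Our assumptions can be met simultaneously. Take $\lambda_j=j^{-4}$, i.i.d.\ scores uniform on $[-\sqrt3,\sqrt3]$, $\rho=e_1$ and $Z=\xi_1^2+\eta$. Let $\eta$ and $\varepsilon$ be standard normal, with $X,\eta,\varepsilon$ independent. Use $d(w,w')=|\langle w-w',e_1\rangle|$, $K(u)=(1-u)_+$, $b=n^{-1/3}$ and $c=n^{-1/2}/2$. The assumptions then hold with $\alpha=1$ and $\phi(t)=t\wedge1$.
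\end{remark}

\begin{remark}
FLS state their theorem under $H_0^h$ for the randomly drawn direction, and their proof identifies $U$ with $\varepsilon$. This is the last assertion of Theorem \ref{main}. One could also read their statement for a fixed $h$ in the null set of Lemma \ref{proj}. For $\sigma>0$ that reading adds nothing, since by Proposition \ref{rate}(b) its hypotheses are never met. We make no claim about such exceptional directions in the noiseless model $\sigma=0$.
\end{remark}

\section{Concluding remarks}

The test process depends on $\hat\rho$ only through the fitted values. These are given by an orthogonal projection, which remains a contraction even though the estimation of $\rho$ is ill-posed. This is why the null limit needs no rate for $\hat\rho$. The power and bootstrap theorems of FLS also assume condition (ii). We have not treated them, and identity \eqref{identity} is a natural starting point for doing so.

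\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Aneiros-P\'erez, G. and Vieu, P. (2006). Semi-functional partial linear regression. \emph{Statistics \& Probability Letters}, 76:1102--1110.
\item Bischoff, W. (1998). A functional central limit theorem for regression models. \emph{Annals of Statistics}, 26:1398--1410.
\item Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368.
\item Cardot, H., Mas, A., and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probability Theory and Related Fields}, 138:325--361.
\item Cuesta-Albertos, J. A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cram\'er--Wold theorem. \emph{Journal of Theoretical Probability}, 20:201--209.
\item Cuesta-Albertos, J. A., Garc\'ia-Portugu\'es, E., Febrero-Bande, M., and Gonz\'alez-Manteiga, W. (2019). Goodness-of-fit tests for the functional linear model based on randomly projected empirical processes. \emph{Annals of Statistics}, 47:439--467.
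\item Feng, Y., Li, J., and Song, X. (2022). Testing linearity in semi-functional partially linear regression models. arXiv:2212.00524.
\item Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Annals of Statistics}, 1:799--821.
\item Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.
\item MacNeill, I. B. (1978). Limit processes for sequences of partial sums of regression residuals. \emph{Annals of Probability}, 6:695--698.
\item Peterlin, J. (2026). Asymptotic calibration of projected residual processes in multilevel linear mixed models. arXiv:2611.40802.
\item Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel Journal of Mathematics}, 8:273--303.
\item Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{Journal of the Royal Statistical Society B}, 50:413--436.
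\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Annals of Statistics}, 25:613--641.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\end{list}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Auxiliary lemmas}

Write $\E_*$ for expectation given all the covariates $(X_i,Z_i)_{i\le n}$. Under this conditioning the $\varepsilon_i$ are independent and centered, with variance $\sigma^2$. By the conditional Markov inequality, an $\op$ or $\Op$ bound on a conditional expectation of a nonnegative variable passes to the variable itself.

Call a sequence of processes $G_n$ on $\mR$ \emph{equicontinuous} if, for every $\epsilon>0$,
\[
\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\mP\Bigl\{\sup_{|F(s)-F(t)|<\kappa}|G_n(s)-G_n(t)|>\epsilon\Bigr\}=0 .
\]
By the Glivenko--Cantelli theorem, replacing $F$ by $F_n$ gives an equivalent definition. We use three standard facts.
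\begin{itemize}
\item[(F1)] An equicontinuous sequence of bounded processes whose finite-dimensional laws converge is weakly convergent in $\ell^\infty(\mR)$. The limit has paths that are uniformly continuous for $|F(s)-F(t)|$ (van der Vaart and Wellner, 1996, Section 1.5).
\item[(F2)] The sequence $n^{-1/2}\bchi_x^\top\beps$ is equicontinuous. Indeed, $\{\varepsilon\chi_x\}$ is a VC-subgraph class with a square integrable envelope, hence Donsker (ibid., Theorems 2.5.2 and 2.6.7), and its $L^2$ distance is $\sigma|F(s)-F(t)|^{1/2}$.
\item[(F3)] For independent centered $\zeta_i$ and $r\ge2$ (Rosenthal, 1970),
\[
\E\Bigl|\sum_i\zeta_i\Bigr|^r\le C_r\Bigl\{\Bigl(\sum_i\E\zeta_i^2\Bigr)^{r/2}+\sum_i\E|\zeta_i|^r\Bigr\}.
\]
\end{itemize}
The four lemmas below hold under the assumptions of Section 3.1, without (c3) and without the null hypothesis. Put $R=(\Gamma+c)^{-1/2}$.

\begin{lemma}\label{hat}
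There are events $\Omega_n$, determined by $X_1,\dots,X_n$ and with $\mP(\Omega_n)\to1$, on which $\hat\lambda_k\ge c/2$, $\hat\lambda_{k+1}\le2c$ and, for all $v\in\mR^n$ and $w\in\cH$,
\begin{equation}\label{PQ}
\|Pv\|^2\le\frac4n\Bigl\|\sum_iv_iRX_i\Bigr\|^2,\qquad \|QSw\|^2\le2nc\,\dist(w,V_n)^2 .
\end{equation}
Moreover, $\sum_iP_{ii}^2=\Op(n^{-2/3})$.
\end{lemma}

\begin{proof}
We have $\|RX\|^2=\sum_j\xi_j^2\lambda_j/(\lambda_j+c)\le\sum_j(\lambda_j/c)^{1/3}\xi_j^2$. By Minkowski's inequality, (c1) and (c2),
\begin{equation}\label{fourth}
\E\|RX\|^4\le Cc^{-2/3}\le Cn^{1/3}.
\end{equation}
The operator $R(\Gamma_n-\Gamma)R$ is the centered average of the $RX_i\otimes RX_i$. Its mean squared Hilbert--Schmidt norm is thus at most $n^{-1}\E\|RX\|^4\to0$. Let $\Omega_n$ be the event that this norm is at most $1/10$. On $\Omega_n$,
\[
0.9\,(\Gamma+c)\preceq\Gamma_n+c\preceq1.1\,(\Gamma+c).
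\]
The definition of $k$ and $\delta_k\le\lambda_k$ give $\lambda_k\ge2c/3$ and $\lambda_{k+1}<c$. The min--max principle now gives $\hat\lambda_k\ge c/2$ and $\hat\lambda_{k+1}\le2c$. Consequently $\Gamma_n^\dagger\preceq3(\Gamma_n+c)^{-1}\preceq4R^2$. Since $\|Pv\|^2=n^{-1}\langle S^*v,\Gamma_n^\dagger S^*v\rangle$, the first bound in \eqref{PQ} follows.

If $w'$ is the component of $w$ orthogonal to $V_n$, then $\|QSw\|^2\le\|Sw'\|^2\le n\hat\lambda_{k+1}\|w'\|^2$. This is the second bound. Finally, the first bound applied to the $i$th coordinate vector gives $P_{ii}\le4\|RX_i\|^2/n$, so the last claim follows from \eqref{fourth}.
\end{proof}

\begin{lemma}\label{weights}
For each $x\in\mR$, $\|Q\bchi_x-\mathbf q_x\|=\op(n^{1/2})$.
\end{lemma}

\begin{proof}
Fix $J$. Put $w=\sum_{j\le J}a_j(x)\lambda_j^{-1/2}e_j$, $f=\chi_x-X^w$ and $\tau_J=\sum_{j>J}a_j(x)^2$. Then
\[
Q\bchi_x-\mathbf q_x=QSw+(\mathbf f-\mathbf q_x)-P\mathbf f .
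\]
On $\Omega_n$ we have $n^{-1}\|QSw\|^2\le2c\|w\|^2\to0$. Also $n^{-1}\E\|\mathbf f-\mathbf q_x\|^2=\tau_J$. Next, $\E(f\xi_j)$ is $0$ for $j\le J$ and $a_j(x)$ for $j>J$, so $\|\E(fRX)\|^2\le\tau_J$. By \eqref{PQ},
\[
n^{-1}\E\bigl(1_{\Omega_n}\|P\mathbf f\|^2\bigr)\le4\tau_J+4n^{-1}\E\bigl(f^2\|RX\|^2\bigr)=4\tau_J+o(1),
\]
where the last step uses the Cauchy--Schwarz inequality, $\E f^4<\infty$ and \eqref{fourth}. Hence $\limsup_nn^{-1}\E(1_{\Omega_n}\|Q\bchi_x-\mathbf q_x\|^2)\le15\tau_J$. Let $J\to\infty$.
\end{proof}

\begin{lemma}\label{tight}
The sequence $n^{-1/2}\bchi_x^\top P\beps$ is equicontinuous.
\end{lemma}

\begin{proof}
Work on $\Omega_n$. For $v\in\mR^n$ we have $\|Pv\|\le\|v\|$ and $|(Pv)_i|\le P_{ii}^{1/2}\|v\|$. If $v$ depends only on the covariates, (F3) with $r=12/5$ gives
\[
\E_*|v^\top P\beps|^{12/5}\le\Lambda_n\|v\|^{12/5},\qquad
\Lambda_n=C\Bigl(\sigma^{12/5}+\E_*\sum_iP_{ii}^{6/5}|\varepsilon_i|^{12/5}\Bigr).
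\]
Here $\Lambda_n=\Op(1)$, because H\"older's inequality and Lemma \ref{hat} give
\[
\E_*\sum_i(P_{ii}^2\varepsilon_i^2)^{3/5}(|\varepsilon_i|^3)^{2/5}
\le\Bigl(\sigma^2\sum_iP_{ii}^2\Bigr)^{3/5}\Bigl(\sum_i\E_*|\varepsilon_i|^3\Bigr)^{2/5}
=\Op(n^{-2/5})\Op(n^{2/5}).
\]

The rest is Kolmogorov's dyadic argument. Rank the observations by $X_i^h$, breaking ties by index. For $u\in[0,1]$, let $v(u)\in\mR^n$ have the entry $n^{-1/2}\min\{1,(nu-j+1)_+\}$ at the observation of rank $j$. Then $v(F_n(x))=n^{-1/2}\bchi_x$. For $u\ge u'$, the entries of $n^{1/2}\{v(u)-v(u')\}$ lie in $[0,1]$ and sum to $n(u-u')$, so $\|v(u)-v(u')\|^2\le u-u'$. The continuous process $M(u)=v(u)^\top P\beps$ therefore satisfies
\[
\E_*|M(u)-M(u')|^{12/5}\le\Lambda_n|u-u'|^{6/5}.
\]
Let $M_l$ be the largest absolute increment of $M$ over the $2^l$ dyadic intervals of length $2^{-l}$. Then $\E_*M_l\le(2^l\Lambda_n2^{-6l/5})^{5/12}=\Lambda_n^{5/12}2^{-l/12}$. Dyadic expansion of $u$ and $u'$ gives
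\[
\E_*\sup_{|u-u'|\le2^{-L}}|M(u)-M(u')|\le2\sum_{l\ge L}\E_*M_l\le C\Lambda_n^{5/12}2^{-L/12}.
\]
The process in the lemma is $M(F_n(x))$, so the claim follows.
\end{proof}

\begin{lemma}\label{beta}
$n^{-1}\tilde\bZ^\top\tilde\bZ=B+\op(1)$, and $n^{1/2}(\tilde\beta-\beta)=B^{-1}n^{-1/2}\bet^\top\beps+\op(1)$.
\end{lemma}

\begin{proof}
Given $X_i$, the $K_{ij}$ with $j\ne i$ are i.i.d.\ and take values in $[0,C]$. Their mean lies between $\phi(b)/C$ and $C\phi(b)$, by (b2), (b3) and the identity
\[
\E\bigl(1-d(w,X)/b\bigr)_+=\int_0^1\mP\{d(w,X)<bs\}\,ds .
\]
By Bernstein's inequality, their sum deviates from its mean by more than half of that mean with probability at most $2e^{-n\phi(b)/C}=o(1/n)$. So, with probability tending to one, all row sums of the symmetric matrix $(K_{ij})$ lie between $n\phi(b)/C$ and $Cn\phi(b)$. On that event,
\[
\max_i\sum_j(W_{ij}^2+W_{ji}^2)\le\frac{C}{n\phi(b)}=o(n^{-1/2}).
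\]
Given $X_1,\dots,X_n$, the rows of $(\bet,\beps)$ are independent and centered, and their second moments sum to $\Op(n)$. Taking conditional expectations, we obtain
\begin{equation}\label{noise}
\|W\beps\|^2+\|W\bet\|^2+\|W^\top\bet\|^2=\op(n^{1/2}).
\end{equation}
The $i$th row of $W$ averages over points within distance $b$ of $X_i$. By (b1), all entries of $A\mathbf m$ and $A\mathbf g$ are thus at most $Cb^\alpha$ in absolute value, and
\begin{equation}\label{smooth}
\|A\mathbf m\|^2+\|A\mathbf g\|^2\le Cnb^{2\alpha}=o(n^{1/2}).
\end{equation}

Hence $\tilde\bZ=\bet+D$, where $D=A\mathbf g-W\bet$ has norm $\op(n^{1/4})$. The law of large numbers gives the first claim. For the second, write
\begin{align*}
\tilde\bZ^\top\tilde\bZ(\tilde\beta-\beta)&=(\bet+D)^\top(A\mathbf m+\beps-W\beps)\\
&=\bet^\top\beps+D^\top(A\mathbf m-W\beps)+\bet^\top A\mathbf m+(D-W^\top\bet)^\top\beps .
\end{align*}
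The first term is $\Op(n^{1/2})$. The second is $\op(n^{1/2})$ by \eqref{noise}, \eqref{smooth} and the Cauchy--Schwarz inequality. Given the $X_i$, the third has second moment $\Op(nb^{2\alpha})=\op(n)$. Under $\E_*$, the fourth has second moment $\sigma^2\|D-W^\top\bet\|^2=\op(n)$. So the last three terms are $\op(n^{1/2})$, which proves the second claim.
\end{proof}

\section{Proofs of the results}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{proj}, it suffices to treat the case $\bY=\bZ\beta+S\rho+\beps$. Work on $\Omega_n$. By \eqref{PQ}, (c2) and (c3),
\[
\sup_x|n^{-1/2}\bchi_x^\top QS\rho|\le\|QS\rho\|\le Cn^{1/4}\dist(\rho,V_n)=\op(1).
\]
Put $\mathbf z=\bZ(\tilde\beta-\beta)$. Lemma \ref{beta} and $\E\|Z\|^2<\infty$ give $\|\mathbf z\|=\Op(1)$. Identity \eqref{identity} becomes
\begin{equation}\label{reduced}
T_{n,h}(x)=n^{-1/2}(Q\bchi_x)^\top(\beps-\mathbf z)+\op(1)\quad\text{uniformly in }x .
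\end{equation}

\emph{Finite-dimensional laws.} Fix $x$ and put $v=n^{-1/2}(Q\bchi_x-\mathbf q_x)$. This vector depends only on the covariates, and $\|v\|=\op(1)$ by Lemma \ref{weights}. Since $\E_*(v^\top\beps)^2=\sigma^2\|v\|^2$ and $|v^\top\mathbf z|\le\|v\|\|\mathbf z\|$, we may replace $Q\bchi_x$ by $\mathbf q_x$ in \eqref{reduced}. The law of large numbers gives $n^{-1}\mathbf q_x^\top\bZ\to\gamma_x^\top$. By Lemma \ref{beta},
\[
T_{n,h}(x)=n^{-1/2}\sum_{i=1}^n\bigl(q_{x,i}-\gamma_x^\top B^{-1}\eta_i\bigr)\varepsilon_i+\op(1).
\]
The summands are i.i.d., centered and square integrable by (a2), so the multivariate central limit theorem applies. As $\E(q_s\eta)=0$, the limiting covariance is $\sigma^2\{\E(q_sq_t)+\gamma_s^\top B^{-1}\gamma_t\}$, which is \eqref{cov}.

\emph{Equicontinuity.} The main term of \eqref{reduced} is
\[
n^{-1/2}\bchi_x^\top\beps-n^{-1/2}\bchi_x^\top P\beps-n^{-1/2}\bchi_x^\top Q\mathbf z .
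\]
The first two processes are equicontinuous by (F2) and Lemma \ref{tight}. So is the third, because its increment between $s$ and $t$ is at most $|F_n(s)-F_n(t)|^{1/2}\|\mathbf z\|$ in absolute value.

Now (F1) gives weak convergence in $\ell^\infty(\mR)$. Both $T_{n,h}$ and $\cG$ have c\`adl\`ag paths, and the uniform topology is finer than the Skorokhod topology. Hence the convergence also holds in $D(\mR)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{proj}]
Put $\Delta=m(X)-X^\rho=\E(U\mid X)$ and $\pi_j(h)=\E\{\Delta\,(X^h)^j\}$ for $j\ge0$. Under $H_0^h$, every $\pi_j(h)$ is zero. If all $\pi_j$ vanish identically, expanding the exponential gives $\E(\Delta e^{\mathrm{i}X^h})=0$ for all $h$. Then $\Delta=0$ a.s., by uniqueness of Fourier transforms.

Otherwise $\pi_j(w)\ne0$ for some $j$ and $w$. By continuity, we may take $w$ to be a finite combination of eigenvectors of the covariance of $\mu$. Translations along $w$ shift finitely many independent Gaussian coordinates, so they preserve $\mu$-null sets. For every $h$, the polynomial $t\mapsto\pi_j(h+tw)$ has leading coefficient $\pi_j(w)$, and hence finitely many zeros. By Fubini's theorem, $\mu\{h:\pi_j(h+tw)=0\}=0$ for some $t$. Therefore $\mu\{\pi_j=0\}=0$, and $H_0^h$ fails for almost every $h$.
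\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
By (c1), $\E\|X\|^4<\infty$. Hence $\|\Gamma_n-\Gamma\|_{\rm op}=\Op(n^{-1/2})=\Op(c)$.

(a) Put $w=(\Gamma+c)^{-1}\rho$, so that $\rho=(\Gamma_n+c)w+(\Gamma-\Gamma_n)w$. By Lemma \ref{hat},
\[
\dist(\rho,V_n)\le\bigl(\hat\lambda_{k+1}+c+\|\Gamma_n-\Gamma\|_{\rm op}\bigr)\|w\|=\Op(c)\|w\|.
\]
Since $c/(\lambda_j+c)^2\le1/\lambda_j$, dominated convergence gives $c\|w\|^2=\sum_jc\langle\rho,e_j\rangle^2/(\lambda_j+c)^2\to0$. Thus $\dist(\rho,V_n)=\op(c^{1/2})=\op(n^{-1/4})$.

(b) Consider the event that $\Omega_n$ occurs, $\tilde\bZ^\top\tilde\bZ$ is invertible and $\hat\lambda_1\le2\lambda_1$. It depends only on the covariates, and its probability tends to one. On it, $\bZ\tilde\beta=L\bY$ for a matrix $L$ of rank at most $p$ that depends only on the covariates, and $S\hat\rho=P(I-L)\bY$. The matrix $P(I-L)$ acts as the identity on $SV_n\cap\ker L$, which has dimension at least $k-p$. Bounding the conditional second moment below by the conditional variance, we get
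\[
2n\lambda_1\,\E_*\|\hat\rho-\rho\|^2\ge\E_*\|S(\hat\rho-\rho)\|^2\ge\sigma^2\|P(I-L)\|^2\ge\sigma^2(k-p).
\]
Finally, $k_n\to\infty$ because every $\lambda_j$ is positive and $c_n\to0$. Taking expectations gives $n\E\|\hat\rho-\rho\|^2\to\infty$, and Jensen's inequality gives $n^2\E\|\hat\rho-\rho\|^4\to\infty$.
\end{proof}

\end{document}
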